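\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}{\LARGE\bf Approximation of Transport Costs by Networks\\[4pt] of Almost Linear Size}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The single layer of centers in Wolansky's semi-discrete cost is replaced by a directed network. Consider a $C^s$ cost ($s\geq3$) with invertible mixed Hessian and two evenly spread sets of $n$ points in $\R^d$, for example random samples. We construct a network with $(n+\eps^{-2d/s})^{1+o(1)}$ arcs whose cheapest paths reproduce all $n^2$ costs within $\eps$. This size is optimal whenever it is below $n^2$. For smooth costs, optimal transport is therefore a flow problem with $n^{1+o(1)}$ variables at any polynomial precision, on one network that serves all mass distributions. By contrast, an exact representation of the squared distances between random points needs $n^2$ arcs.
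\end{abstract}

\section{Introduction}
Optimal mass transport (OMT) was posed by Monge [\ref{Mo}] in 1781 and turned into a linear program by Kantorovich [\ref{Ka}] in 1942. For computation one samples the source and the target at $n$ points each. The program then has $n^2$ variables, one for each arc of a complete bipartite graph.

Minimum cost flows can now be computed in time almost linear in the number of arcs [\ref{CKL}, \ref{vdB}]. So it is natural to ask how many arcs a transport cost really needs. We answer this question for smooth nondegenerate costs on evenly spread point sets.

\subsection{From one layer of centers to a network}
Wolansky [\ref{Wo}] proposed to discretize the cost itself. If $c(x,y)=\min_z\, [c^{(1)}(x,z)+c^{(2)}(z,y)]$, he restricts $z$ to a set $Z_m$ of $m$ centers:
\be\label{sd} c^{Z_m}(x,y):=\min_{z\in Z_m}\ c^{(1)}(x,z)+c^{(2)}(z,y) \ . \ee
For the quadratic cost on a bounded set in $\R^d$ and a grid of centers, the error is $O(m^{-2/d})$ uniformly in $x,y$. Hence one choice of centers serves all pairs of measures.

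The right side of (\ref{sd}) is the weight of a cheapest path in a graph with $2nm$ arcs. Accuracy $\eps$ takes about $n\eps^{-d/2}$ arcs, so the saving is lost already at $\eps=n^{-2/d}$. We keep the requirement of uniform approximation, but allow the centers to be linked to one another in an arbitrary acyclic network.

\subsection{The size of the network}
Let $c$ be of class $C^s$ with $\det D^2_{xy}c\neq0$. Let $X,Y$ be sets of $n$ points in the unit cube with $n^{o(1)}$ points in every cube of side $n^{-1/d}$. Our main result, Theorem \ref{main}, gives a network with
\be\label{size} \left(n+\eps^{-2d/s}\right)^{1+o(1)} \ee
arcs which reproduces $c$ on $X\times Y$ within $\eps$. The points need not lie on a grid. The cost need not be convex, separable or translation invariant.

By Theorem \ref{lower}, the smaller of (\ref{size}) and $n^2$ is the best possible bound. For example, at the accuracy $\eps=n^{-2/d}$ four derivatives give an almost linear network, and three do not.

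For $C^\infty$ costs, and for $|x-y|^\sigma$ with $\sigma>1$, we get $n^{1+o(1)}$ arcs at accuracy $n^{-K}$, for every fixed $K$. Some error has to be allowed. The squared distances between random points almost surely have no exact network with fewer than $n^2$ arcs (Proposition \ref{generic}). Once the coordinates are rounded to $O(\log n)$ bits, they have an exact one with $n^{1+o(1)}$ arcs (Corollary \ref{exact}).

\subsection{The method}
A path in a layered network is the run of a program which starts from $x$ and ends at $y$. With about $n$ states per layer, the program cannot remember both points. We expand $x$ and $y$ in a large base and store, for each digit, only a point of the segment from the digit of $x$ to the digit of $y$. When the program needs these two digits, the path announces them, and the stored point moves one step with the announced velocity. The path pays the kinetic energy of this motion. By strict convexity, false announcements cost extra.

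This suffices for the quadratic cost on a grid. The positions of scattered points, and the Taylor coefficients of a general cost, are large tables which the program must consult without having room for an address. It does so by writing each digit of the address on top of a register that is already occupied. This is a technique from catalytic computation [\ref{BC}, \ref{BCK}], and we use it in a form close to that of Cook and Mertz [\ref{CM}]. Coarse digits are written only on top of finer ones. As a result, the penalty for a false announcement exceeds all the damage it can cause.

\subsection{Structure of the paper}
Section \ref{secnet} defines networks and relates them to OMT. Section \ref{secword} constructs a network for a model cost on words of digits. Section \ref{secmain} reduces a general cost to this model and proves the main theorem. Section \ref{secex} treats powers of the distance and Riemannian manifolds, and section \ref{seclow} contains the lower bounds. The resulting algorithm is described in section \ref{secalg}. Related work is discussed in section \ref{seccomp}.

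\subsection{Notations and standing assumptions}
\begin{enumerate}
\item The dimension $d\geq1$ is fixed, $Q:=[0,1)^d$, and $s\geq3$ is an integer.
\item $\|f\|$ is the supremum norm, and $\|f\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $s$.
\item A cost $c\in C^s(\bar Q\times\bar Q)$ is {\it nondegenerate} if $\det D^2_{xy}c\neq0$ on $\bar Q\times\bar Q$.
\item A finite set is {\it $(n,\kappa)$-spread} if each axis-parallel cube of side $n^{-1/d}$ contains at most $\kappa$ of its points. Grids and quasi-uniform meshes of $n$ points have $\kappa=O(1)$. A sample of $n$ independent points from a bounded density on $Q$ has $\kappa=O(\log n)$ with probability tending to one.
\item $c(\mu,\nu)$ is the minimum of $\int c\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$.
\end{enumerate}

\section{Networks}\label{secnet}
\begin{defi}
Let $X,Y$ be finite sets. A {\em network} $\cN$ from $X$ to $Y$ is a finite acyclic directed graph with real weights on its arcs. Its vertices include disjoint copies of $X$ (the sources, with no incoming arcs) and of $Y$ (the sinks, with no outgoing arcs). Its {\em cost} $c^\cN(x,y)$ is the least weight of a path from $x$ to $y$, or $+\infty$ if there is no path. Its {\em size} $|\cN|$ is the number of arcs, and its {\em depth} is the largest number of arcs in a path.
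\end{defi}

\begin{lemma}\label{ops}\noindent
\begin{description}
\item{i)} Without increasing the size, one can restrict a network to subsets of $X$ and $Y$, multiply its cost by a positive number, or add to its cost a function $u(x)+v(y)$.
\item{ii)} Networks $\cN_i$ from $X_i\subset X$ to $Y_i\subset Y$ combine into a network of size $\sum|\cN_i|$ whose cost at $(x,y)$ is the minimum of $c^{\cN_i}(x,y)$ over those $i$ with $(x,y)\in X_i\times Y_i$.
\item{iii)} Networks $\cN_1$ from $X$ to $Z$ and $\cN_2$ from $Z$ to $Y$ combine into a network of size $|\cN_1|+|\cN_2|$ and cost $\min_{z\in Z}\,[c^{\cN_1}(x,z)+c^{\cN_2}(z,y)]$.
\end{description}
\end{lemma}
\begin{proof}
For (i), delete sources and sinks, scale the weights, or add $u(x)$ to the arcs leaving $x$ and $v(y)$ to the arcs entering $y$. For (ii), identify the copies of each source and of each sink. For (iii), identify the two copies of $Z$.
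\end{proof}

\begin{proposition}\label{flow}
Suppose $c\leq c^\cN\leq c+\eps$ on $X\times Y$. For all probability measures $\mu$ on $X$ and $\nu$ on $Y$, the least weight of a nonnegative flow in $\cN$ with supply $\mu$ and demand $\nu$ is $c^\cN(\mu,\nu)$, and
$$ c(\mu,\nu)\leq c^\cN(\mu,\nu)\leq c(\mu,\nu)+\eps \ . $$
\end{proposition}
\begin{proof}
A coupling gives a flow by sending its mass along cheapest paths. Conversely, a flow in an acyclic graph is a sum of flows along paths, and the endpoints of these paths define a coupling. The inequalities follow by integration.
\end{proof}

\section{A network for words}\label{secword}
Fix an even integer $k\geq2$. For a large integer $\rho$ put
\be\label{param} T:=\rho^{k+1}\ , \ \ \ R:=T^k\ , \ \ \ G:=8dT\ , \ \ \ \beta:=GR \ . \ee
In this section constants depend only on $d$ and $k$. The elements of $A:=\{0,\ldots,R-1\}^d$ are called {\it letters}. For a {\it word} $a=(a_1,\ldots,a_k)\in A^k$ we write
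$$ a_{\leq l}:=(a_1,\ldots,a_l) \ \ ; \ \ \ \val a:=\sum_{l=1}^k\beta^{-l}a_l\in\R^d \ . $$

\begin{defi}\label{term}
Let $1\leq l\leq k$ and $j:=\min(l,k/2)$. A {\em term of level $l$} is a function on $A^k\times A^k$ given in one of the forms
$$ \gamma(a_{\leq j},b_{\leq j})\,f(a)\,g(b_{\leq l}) \ \ \text{(forward)} \ , \ \ \ \
\gamma(a_{\leq j},b_{\leq j})\,f(a_{\leq l})\,g(b) \ \ \text{(backward)} \ , $$
where $\gamma,f,g$ are arbitrary real functions. Its {\em height} is $\|\gamma\|\|f\|\|g\|$. The term is {\em elementary}, with coefficient $\omega\in\R$, if $\gamma=\omega\chi$ and $\chi,f,g$ take values in $\{0,1\}$.
\end{defi}

\begin{theorem}\label{word}
Let $\rho\geq\rho_0(d,k)$. Let $E$ be a sum of at most $\sqrt\rho$ elementary terms whose coefficients satisfy
\be\label{small} \sum_{\text{terms of level } l}|\omega|\leq\frac{\beta^{-2l}}{16T} \ , \ \ \ 1\leq l\leq k \ . \ee
Then there is a network from $A^k$ to $A^k$, of size at most $C\beta^{d(k+3)}$ and depth at most $(k+1)T$, whose cost is exactly
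$$ \tfrac12|\val a-\val b|^2+E(a,b) \ . $$
\end{theorem}
The proof occupies the rest of this section.

\subsection{A code for letters}
In base $\rho$, a letter is a string of $q:=dk(k+1)$ symbols. Choose a prime $p$ with $q\rho<p\leq2q\rho$, and let $\Gamma:=\F_p^{d(k+1)^2}$. By (\ref{param}),
\be\label{gam} (TR)^d\leq|\Gamma|\leq C\beta^d \ . \ee
For $\alpha\in A$ let $e(\alpha)\in\Gamma$ consist of a $1$, then the $q$ symbols of $\alpha$, then zeros.

\begin{lemma}\label{code}
There are functions $L_u:\Gamma\to\F_p$, $u\in A$, such that for every $\alpha\in A$ and every $W\in\Gamma$
$$ \sum_{\tau\in\F_p}L_u\big(W+\tau e(\alpha)\big)=\begin{cases}1 & \text{if } u=\alpha \ ,\\ 0 & \text{otherwise.}\end{cases} $$
\end{lemma}
\begin{proof}
By Lagrange interpolation in each symbol, the indicator of $u$ is a polynomial of degree at most $q(\rho-1)\leq p-1$ in the $q$ symbols. Make it homogeneous of degree $p-1$ by means of the first coordinate, and call the result $-L_u$. Then $L_u(W+\tau e(\alpha))$ is a polynomial in $\tau$ of degree at most $p-1$, in which $\tau^{p-1}$ has the coefficient $L_u(e(\alpha))$. Finally, $\sum_\tau\tau^i$ equals $0$ for $0\leq i<p-1$ and equals $-1$ for $i=p-1$.
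\end{proof}

\subsection{The program}
By (\ref{gam}) we may fix an injection $\iota:\{0,\ldots,TR-1\}^d\to\Gamma$. For $W\in\Gamma$ put $[W]:=\alpha$ if $W=\iota(T\alpha)$ for a letter $\alpha$, and $[W]:=0$ otherwise.

A {\it state} consists of $k+1$ {\it registers} $W_1,\ldots,W_{k+1}\in\Gamma$ and three {\it accumulators} in $\F_p$. The network is made of layers, each a copy of the set of states. A word $a$ is represented by the state with
$$ W_l=\iota(Ta_l) \ \ (l\leq k) \ , \ \ \ W_{k+1}=0 \ , \ \ \ \text{all accumulators } 0 \ . $$
Such states are the sources in the first layer and the sinks in the last layer. The arcs between two consecutive layers are given by one {\it instruction}. The sequence of instructions is fixed in advance, and there are three kinds. Parts of the state which are not mentioned stay unchanged.

\begin{description}
\item{\it Read register $l$} ($l\leq k$). Suppose this is the $t$-th read of register $l$, where $1\leq t\leq T$. For letters $\alpha,\alpha'$ put $v:=\alpha'-\alpha$. From each state with $W_l=\iota(T\alpha+(t-1)v)$ there is an arc which sets $W_l:=\iota(T\alpha+tv)$. We say that this arc {\it announces} $(\alpha,\alpha')$. Its weight is $\beta^{-2l}|v|^2/(2T)$. If $t=1$ we subtract from this weight, and if $t=T$ we add to it, the correction
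\be\label{tw} \beta^{-2l}\,v\cdot\sum_{j=l+1}^k\beta^{l-j}[W_j] \ . \ee
A read is either {\it plain}, or it also {\it shifts} a designated register of index greater than $l$. A shift adds $e(\alpha)$ or $e(\alpha')$ to that register, as specified by the instruction.
\item{\it Accumulate.} One arc of weight $0$ leaves each state. It adds a designated function of the registers to a designated accumulator.
\item{\it Charge $\omega$.} One arc leaves each state. Its weight is $\omega$ if all three accumulators equal $1$, and $0$ otherwise. It resets the accumulators to $0$.
\end{description}

\noindent{\bf Lookups.} Each factor $\phi\in\{\chi,f,g\}$ of an elementary term of level $l$ is evaluated, in its own accumulator, by a sequence of instructions called a {\it lookup}. A lookup has $I\leq k$ arguments. The $i$-th argument is one of the letters $a_{j(i)},b_{j(i)}$, and it is assigned a {\it host} register $h(i)$, as follows.
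\begin{itemize}
\item For $\chi$, the arguments are $a_1,b_1,\ldots,a_j,b_j$ with $j=\min(l,k/2)$, and $h(i):=i+1$.
\item For $f$ the arguments are $a_1,\ldots,a_l$, and for $g$ they are $b_1,\ldots,b_l$. Here $h(i):=i+1$ for $i<l$, and $h(l):=k+1$.
\end{itemize}
In all cases
\be\label{host} j(1)\leq\ldots\leq j(I)\leq l \ , \ \ \ h(i)>j(i) \ , \ \ \ \text{and the hosts are distinct.} \ee
The factor $f$ of a forward term, and the factor $g$ of a backward term, also depend on the letters in positions $l+1,\ldots,k$. For these letters we substitute the {\it tail} $([W_{l+1}],\ldots,[W_k])$. For the other factors the tail is empty.

Let ${\rm Loop}_0$ be the instruction which accumulates
\be\label{table} \sum_{u_1,\ldots,u_I\in A}\phi(u_1,\ldots,u_I;\text{tail})\prod_{i=1}^I L_{u_i}(W_{h(i)}) \ . \ee
For $1\leq i\leq I$ let ${\rm Loop}_i$ consist of $p$ repetitions of the following two steps:
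\begin{enumerate}
\item Execute ${\rm Loop}_{i-1}$.
\item Read register $j(i)$, shifting register $h(i)$ by $e(\alpha)$ if the $i$-th argument is $a_{j(i)}$, and by $e(\alpha')$ if it is $b_{j(i)}$.
\end{enumerate}
The lookup is ${\rm Loop}_I$. The $p$ shifts of register $h(i)$ in one execution of ${\rm Loop}_i$ form a {\it round}.

\begin{lemma}\label{look}\noindent
\begin{description}
\item{i)} The host of a round is not read during that round. If the $p$ reads of a round make the same announcement, then its shifts add up to zero.
\item{ii)} Let $a,b\in A^k$. Suppose that, along a path through a lookup, every read of a register $j$ announces $(a_j,b_j)$. Then the lookup adds $\phi(u_1^*,\ldots,u_I^*;\text{\rm tail})$ to its accumulator, where $u_i^*$ is the value of the $i$-th argument. This holds whatever the hosts contained at the start.
\end{description}
\end{lemma}
\begin{proof}
${\rm Loop}_i$ reads only registers of index at most $j(i)$ and shifts only the registers $h(1),\ldots,h(i)$. By (\ref{host}) it does not read $h(i)$, and it leaves $h(i+1),\ldots,h(I)$ unchanged. It also leaves the tail unchanged, by the choice of hosts for $f$ and $g$. Since $pe(\alpha)=0$, part (i) follows.

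For (ii) we show by induction that ${\rm Loop}_i$ adds
$$ \sum_{u_{i+1},\ldots,u_I}\phi(u^*_1,\ldots,u^*_i,u_{i+1},\ldots,u_I;\text{tail})\prod_{i'>i}L_{u_{i'}}(W_{h(i')}) \ . $$
For $i=0$ this is (\ref{table}). Within ${\rm Loop}_i$, the $p$ executions of ${\rm Loop}_{i-1}$ find register $h(i)$ equal to $W+\tau e(u_i^*)$, $\tau=0,\ldots,p-1$, where $W$ is its content on entry. The other registers in the formula for $i-1$ do not change. Summing that formula over $\tau$ and using Lemma \ref{code} gives the formula for $i$.
\end{proof}

\noindent{\bf Stages.} To {\it process} an elementary term, we run its three lookups and then charge its coefficient. The program consists of the forward stages $1,2,\ldots,k$ followed by the backward stages $k,k-1,\ldots,1$.
\begin{itemize}
\item {\it Forward stage $l$:} make one plain read of register $l$, then process all forward terms of level $l$.
\item {\it Backward stage $l$:} process all backward terms of level $l$, then make plain reads of register $l$ until it has been read $T$ times in all.
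\end{itemize}
A lookup has at most $2p^k$ reads and $p^k$ accumulations. So processing all the terms takes at most $\sqrt\rho\,(9p^k+1)\leq T-2$ instructions, if $\rho$ is large. A stage with index $l$ reads only registers of index at most $l$. Therefore the program is well defined. The first read of register $l$ opens forward stage $l$, and its last read closes backward stage $l$.

There are at most $(k+1)T$ instructions and $p^3|\Gamma|^{k+1}$ states, and at most $R^{2d}$ arcs leave a vertex. As $p^3\leq CT$, the size is at most $CT^2R^{2d}\beta^{d(k+1)}\leq C\beta^{d(k+3)}$.

\subsection{The cheapest path}
\begin{proof}[Proof of Theorem \ref{word}]
Fix $a,b\in A^k$ and put
$$ v_l:=b_l-a_l\ , \ \ \ \xi_l:=\sum_{j>l}\beta^{l-j}a_j\ , \ \ \ \zeta_l:=\sum_{j>l}\beta^{l-j}b_j \ . $$
The coordinates of $\xi_l$, of $\zeta_l$ and of the sum in (\ref{tw}) lie in $[0,1/G]$, since $(R-1)/(\beta-1)\leq1/G$. Let $E_l$ be the sum of the terms of level $l$. Expanding the square, the desired cost is $\sum_l(w_l+E_l(a,b))$, where
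$$ w_l:=\beta^{-2l}\left(\tfrac12|v_l|^2+v_l\cdot(\zeta_l-\xi_l)\right) \ . $$

Given a path from $a$ to $b$, call register $l$ {\it truthful} if all its reads announce $(a_l,b_l)$. There is a path on which all registers are truthful. Indeed, suppose all announcements so far were true. By Lemma \ref{look}-(i), register $l$ holds $\iota(Ta_l+(t-1)v_l)$ just before its $t$-th read, so the true announcement is available again. By the same lemma this path ends at the sink $b$.

Now take any path from $a$ to $b$. Let $l^*$ be the least index of a register which is not truthful, with $l^*:=k+1$ if there is none.

\medskip\noindent{\it Step 1: contents of the registers.} Consider a moment outside the lookups, before the first read of register $l^*$, in a forward stage $l\leq l^*$. The registers $l+1,\ldots,k$ have not yet been read. All shifts so far belong to complete rounds made by truthful registers. Hence $[W_j]=a_j$ for $l<j\leq k$.

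Likewise, consider a moment outside the lookups, after the last read of register $l^*$, in a backward stage $l\leq l^*$. The registers $l+1,\ldots,k$ will not be read again, and all remaining shifts cancel. So these registers already have their final contents, that is, $[W_j]=b_j$ for $l<j\leq k$. If $l^*=k+1$, both statements hold in all stages.

The first and last reads of a register are plain. It follows that, for each register $l\leq l^*$, the sum in (\ref{tw}) equals $\xi_l$ at the first read and $\zeta_l$ at the last read.

\medskip\noindent{\it Step 2: the levels $l<l^*$.} The reads of register $l$ have total weight $w_l$. By Step 1 and Lemma \ref{look}-(ii), each lookup of level $l$ returns the true value of its factor. So the charges of level $l$ add up to $E_l(a,b)$. In particular, the truthful path has exactly the desired cost. It remains to show that a path with $l^*\leq k$ weighs more.

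\medskip\noindent{\it Step 3: the register $l=l^*$.} This register is shifted only by truthful registers. By Lemma \ref{look}-(i), its content at each read is the one left by the previous read. For the same reason, the first read finds $\iota(Ta_l)$ and the last read leaves $\iota(Tb_l)$. So the announced velocities $v^1,\ldots,v^T$ satisfy $\sum_tv^t=Tv_l$.

If all $v^t$ were equal to $v_l$, then the $t$-th read would satisfy $T\alpha+(t-1)v_l=Ta_l+(t-1)v_l$, and the register would be truthful. Thus
$$ \Sigma:=\sum_t|v^t-v_l|^2\geq1 \ , \ \ \ \ \frac1{2T}\sum_t|v^t|^2=\frac12|v_l|^2+\frac\Sigma{2T} \ . $$
The $\ell^1$ norm of an integer vector is at most its squared Euclidean norm, so
$$ |(v^1-v_l)\cdot\xi_l|+|(v^T-v_l)\cdot\zeta_l|\leq\Sigma/G \ . $$
Hence the total weight of the reads of register $l^*$ exceeds $w_{l^*}$ by at least
\be\label{gain} \beta^{-2l^*}\Sigma\left(\frac1{2T}-\frac1G\right)\geq\frac{3\beta^{-2l^*}}{8T} \ . \ee

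\medskip\noindent{\it Step 4: all other weights.} Let $l>l^*$. Whatever is announced, both $w_l$ and the total weight of the reads of register $l$ lie in $\beta^{-2l}[-2dR/G,\ dR^2/2+2dR/G]$. So they differ by at most $dR^2\beta^{-2l}$. The sum of these differences over $l>l^*$ is at most
$$ 2dR^2\beta^{-2l^*-2}=\frac{2d}{G^2}\beta^{-2l^*}\leq\frac{\beta^{-2l^*}}{8T} \ . $$
For an elementary term of level $l\geq l^*$, the amount charged and the true value both belong to $\{0,\omega\}$. By (\ref{small}) these errors add up to at most $\beta^{-2l^*}/(8T)$ as well. The two bounds together are smaller than (\ref{gain}), so the path weighs strictly more than the truthful one.
\end{proof}

\section{Smooth costs on scattered points}\label{secmain}
We first pass from elementary terms to general ones.

\begin{lemma}\label{bits}
Let $H$ be a sum of at most $C_0$ terms, those of level $l$ having height at most $C_0\beta^{-2l-1}$. If $\rho\geq\rho_0(d,k,s,C_0)$, there is a network with the size and depth of Theorem \ref{word} whose cost is within $\beta^{-sk}$ of $\frac12|\val a-\val b|^2+H(a,b)$.
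\end{lemma}
\begin{proof}
Let $B:=\lceil sk\log_2\beta\rceil$. Replace each factor $\phi$ of each term by its truncated binary expansion
$$ \|\phi\|\sum_{i=1}^B2^{-i}(\phi_i^+-\phi_i^-) \ , $$
where the $\phi_i^\pm$ are $\{0,1\}$-valued functions of the same letters as $\phi$. This changes a term by at most $3\cdot2^{-B}$ times its height. So it changes $H$ by at most $\beta^{-sk}$, for large $\rho$. Multiplying out gives at most $8C_0B^3\leq\sqrt\rho$ elementary terms. The absolute values of the coefficients of level $l$ add up to at most $8C_0^2\beta^{-2l-1}$. Since $\beta/T\to\infty$, condition (\ref{small}) holds.
\end{proof}

\begin{theorem}\label{main}
Let $c\in C^s(\bar Q\times\bar Q)$ be nondegenerate, and let $\delta>0$. For all $(n,\kappa)$-spread sets $X,Y\subset Q$ and all $\eps\in(0,1)$ there is a network $\cN$ from $X$ to $Y$ such that
$$ c\leq c^\cN\leq c+\eps \ \ \text{on } X\times Y \ , \ \ \ \ |\cN|\leq C\kappa^2\left(n+\eps^{-2d/s}\right)^{1+\delta} \ . $$
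Its depth is at most $C(n+\eps^{-2d/s})^\delta$. The constant $C$ depends only on $d,s,\delta$, an upper bound for $\|c\|_{C^s}$ and a lower bound for $|\det D^2_{xy}c|$.
\end{theorem}
\begin{proof}
Define $N$ by $N^d=n+\eps^{-2d/s}$, so that $N^{-s/2}\leq\eps$. Fix an even $k\geq17/\delta$. If $N$ is bounded, the complete bipartite graph will do, so we assume that $N$ is large. Let $\rho$ be the least integer for which (\ref{param}) gives $\beta^k\geq N$. Then $\rho$ is large and $\beta^k\leq CN$.

\medskip\noindent{\it Step 1: localization.} Divide $Q$ into cubes of side $r:=\beta^{-3}$. Consider one of the $\beta^{6d}$ pairs of cubes, with lower corners $x_0,y_0$, and let $M:=-D^2_{xy}c(x_0,y_0)$. Take $(x-x_0)/r$ and $M(y-y_0)/r$ as new coordinates, and call them $x,y$ again. They range over convex sets of bounded diameter. Write $\equiv$ for equality up to a function of the form $u(x)+v(y)$. Taylor's formula of second order gives
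\be\label{loc} r^{-2}c\equiv-x\cdot y+P(x,y) \ , \ \ \ \|P\|_{C^s}\leq Cr \ . \ee

\medskip\noindent{\it Step 2: points become words.} Expand the new coordinates of a point in base $\beta$. For $1\leq l\leq k$, write the vector of $l$-th digits after the radix point as $Rm_l+a_l$, with $m_l\in\{0,\ldots,G-1\}^d$ and $a_l\in A$. The {\it word} of the point is $a=(a_1,\ldots,a_k)$. Its {\it type} consists of its integer part, the vectors $m_1,\ldots,m_k$, and the digits in positions $k+1,k+2,k+3$. Since $G^k=(8d)^kR\leq C\beta$, there are at most $C\beta^{4d}$ types.

Points with the same type and word lie, in the original coordinates, in a cube of side $Cr\beta^{-k}\leq n^{-1/d}$. So there are at most $\kappa$ of them. We can therefore split each type into $\kappa$ {\it classes}, in each of which a point is determined by its word. Doing this for both sets and all pairs of cubes, we cover $X\times Y$ by at most
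\be\label{count} C\kappa^2\beta^{14d} \ee
products of classes.

Fix one such product. Its points have the form $x=x_*+\val a+\theta(a)$ and $y=y_*+\val b+\vartheta(b)$. Here $x_*,y_*$ are constant, and the coordinates of $\theta,\vartheta$ lie in $[0,\beta^{-k-3})$. By (\ref{loc}),
\be\label{split} r^{-2}c\equiv\tfrac12|\val a-\val b|^2-\theta\cdot(\val b+\vartheta)-\val a\cdot\vartheta+P(x,y) \ . \ee
We shall bring the last three summands into the form required by Lemma \ref{bits}. Factors are extended by zero to words and prefixes which do not occur in the classes.

\medskip\noindent{\it Step 3: separation of levels.} For each prefix of length $l$, $0\leq l\leq k$, which occurs in a class, choose a point of the class with this prefix. Let $x^{(l)}$ and $y^{(l)}$ be the points chosen for $a_{\leq l}$ and $b_{\leq l}$. Then $x^{(k)}=x$ and $y^{(k)}=y$. Two points of a class with a common prefix of length $l$ differ by at most $\beta^{-l}$ in each coordinate.

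For functions $f(x),g(y)$ put $f_l(x):=f(x^{(l)})$ and $g_l(y):=g(y^{(l)})$. For $0\leq j\leq k$ we have
\begin{multline}\label{tele} fg=fg_j+f_j(g-g_j)\\ +\sum_{l=j+1}^k\Big[(f-f_{l-1})(g_l-g_{l-1})+(f_l-f_{l-1})(g-g_l)\Big] \ . \end{multline}
Indeed, the bracket equals $(f-f_{l-1})(g-g_{l-1})-(f-f_l)(g-g_l)$, so the sum telescopes to $(f-f_j)(g-g_j)$. Each bracket consists of a forward and a backward term of level $l$. If $j\geq1$, the first two summands are terms of level $j$. If $j=0$, they are $\equiv0$.

Apply (\ref{tele}), with $j=0$, to the $2d$ products of coordinates in $\theta\cdot(\val b+\vartheta)$ and $\val a\cdot\vartheta$. In each resulting term of level $l$, one factor is bounded by $\beta^{-k-3}$ and the other by $\beta^{1-l}$. So its height is at most $\beta^{-2l-1}$.

\medskip\noindent{\it Step 4: the remainder $P$.} For $0\leq j\leq k/2$ let $P_j$ be the Taylor polynomial of $P$ of degree $s-1$ at $(x^{(j)},y^{(j)})$, and let $P_{-1}:=0$. By (\ref{loc}),
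\be\label{tay} \Big|P(x,y)-\sum_{j=0}^{k/2}(P_j-P_{j-1})(x,y)\Big|\leq Cr\beta^{-sk/2} \ . \ee
Expand $P_j-P_{j-1}$ about $(x^{(j)},y^{(j)})$. This gives a bounded number of products $\gamma fg$, where
$$ f(x)=(x-x^{(j)})^{\bf i} \ , \ \ \ g(y)=(y-y^{(j)})^{{\bf i}'} $$
for multi-indices with $|{\bf i}|+|{\bf i}'|<s$, and $\gamma$ depends only on $(a_{\leq j},b_{\leq j})$. Up to a factorial, $\gamma$ is a derivative of $P-P_{j-1}$ at $(x^{(j)},y^{(j)})$. So with $\lambda:=\min(1,\beta^{1-j})$ we have
$$ \|\gamma\|\leq Cr\lambda^{s-|{\bf i}|-|{\bf i}'|} \ , \ \ \ \|f\|\leq\lambda^{|{\bf i}|} \ , \ \ \ \|g\|\leq\lambda^{|{\bf i}'|} \ . $$
Let $l>j$. Points with a common prefix of length $l-1$ have the same $x^{(j)}$. Hence the values of $f$ at such points differ by at most $C\lambda^{|{\bf i}|-1}\beta^{1-l}$, and similarly for $g$.

Now multiply (\ref{tele}) by $\gamma$. For $j=0$ the factor $\gamma$ is constant, and we drop the first two summands. Every remaining summand has a level $l$ with $j\leq\min(l,k/2)$, so it is a term in the sense of Definition \ref{term}. Its height is at most $Cr\lambda^s$ if $l=j$, and at most $Cr\lambda^{s-2}\beta^{2-2l}$ if $l>j$. In both cases this is at most
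$$ Cr\beta^{2-2l}=C\beta^{-2l-1} \ . $$

\medskip\noindent{\it Step 5: conclusion.} Steps 3 and 4 produce a bounded number of terms, so Lemma \ref{bits} applies. By (\ref{split}), (\ref{tay}) and Lemma \ref{ops}-(i), we get a network on the product of classes whose cost differs from $c$ by at most
$$ r^2\left(Cr\beta^{-sk/2}+\beta^{-sk}\right)\leq\tfrac12N^{-s/2}\leq\eps/2 \ . $$
Add $\eps/2$ to its cost, and combine the networks of all products by Lemma \ref{ops}-(ii). By (\ref{count}), the total size is at most
$$ C\kappa^2\beta^{d(k+17)}\leq C\kappa^2N^{d(1+17/k)}\leq C\kappa^2N^{d(1+\delta)} \ . $$
The depth is at most $(k+1)T\leq C\beta\leq CN^{d\delta}$.
\end{proof}

\begin{cor}\label{smooth}
Let $c$ be $C^\infty$ and nondegenerate, and let $K,\delta>0$. On $(n,\kappa)$-spread sets, $c$ is reproduced within $n^{-K}$ by a network of size at most $C\kappa^2n^{1+\delta}$.
\end{cor}
\begin{proof} Take $s\geq\max(3,2dK)$ in Theorem \ref{main}. \end{proof}

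\section{Distance costs}\label{secex}
\subsection{Powers of the Euclidean distance}
\begin{cor}\label{exact}
Let $X,Y\subset Q\cap U^{-1}\Z^d$ be $(n,\kappa)$-spread, where $U\leq n^K$ is an integer. Then $|x-y|^2$ is {\em exactly} the cost of a network of size at most $C(d,K,\delta)\kappa^2n^{1+\delta}$.
\end{cor}
\begin{proof}
Follow the proof of Theorem \ref{main} with $N^d=n$. Here $M=2I$ and $P=0$, so only the terms of Step 3 occur. Each of their nonconstant factors $\phi$ takes values in $\eta\Z$, where $\eta:=(U\beta^{k+3})^{-1}$. Such a factor has an exact expansion $\phi=\eta\sum_{0\leq i<B}2^i(\phi^+_i-\phi^-_i)$ with $2^B\eta\leq2\|\phi\|$ and $B=O(\log\rho)$. With these expansions the proof of Lemma \ref{bits} makes no error.
\end{proof}

\begin{cor}\label{power}
The conclusion of Corollary \ref{smooth} holds for $c(x,y)=|x-y|^\sigma$, for every real $\sigma>1$.
\end{cor}
\begin{proof}
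For $w\neq0$, the Hessian of $|w|^\sigma$ has the positive eigenvalues $\sigma|w|^{\sigma-2}$ and $\sigma(\sigma-1)|w|^{\sigma-2}$. So $c$ is smooth and nondegenerate off the diagonal.

Let $J$ be the least integer with $2^{Jd}\geq n$. The set $Q\times Q$ is covered by products of two dyadic cubes of the same generation, of two kinds. In the first kind, the cubes have generation $j\leq J$ and do not touch, while their parents touch. In the second kind, they have generation $J$ and touch. There are $O(2^{jd})$ products of generation $j$.

On products of the second kind we use all direct arcs, $O(\kappa^2n)$ in total. Dilate a product of the first kind by $2^j$. The cost becomes $2^{-j\sigma}|x-y+w|^\sigma$ on $Q\times Q$, where $w\in\Z^d$ and $2\leq|w|_\infty\leq3$. The point sets become $(2^{(J-j)d},\kappa)$-spread. Apply Theorem \ref{main} to the finitely many costs $|x-y+w|^\sigma$, with $\eps=n^{-K}$ and with $s$ so large that $\eps^{-2d/s}\leq n^\delta$. The total size is at most
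$$ C\kappa^2\sum_{j\leq J}2^{jd}\left(2^{(J-j)d}+n^\delta\right)^{1+\delta}\leq C\kappa^2(J+1)\,n^{(1+\delta)^2} \ . $$
Since $\delta$ is arbitrary, the result follows.
\end{proof}

\subsection{Costs defined by interpolation}
By Lemma \ref{ops}-(iii) we may apply Corollary \ref{smooth} to the two halves of (\ref{sd}) separately. Suppose $c^{(1)},c^{(2)}$ are smooth and nondegenerate, and $X,Y,Z_m$ are $(n+m,O(1))$-spread. Then $c^{Z_m}$ is reproduced to any polynomial precision with $(n+m)^{1+o(1)}$ arcs in place of $2nm$. This also covers costs which are not smooth themselves, as in the following example.

\begin{cor}
Let $\cal M$ be a smooth, closed, connected Riemannian manifold of dimension $d$. Let $X,Y\subset\cal M$ have at most $\kappa$ points in each ball of radius $n^{-1/d}$. Then ${\rm dist}^2$ is reproduced on $X\times Y$ within $Cn^{-2/d}$ by a network of size at most $C\kappa^2n^{1+\delta}$, where $C=C({\cal M},\delta)$.
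\end{cor}
\begin{proof}
We may assume that $n$ is large. Let $S$ be the set of pairs $(x,z)$ such that $z$ is the midpoint of a minimizing geodesic starting at $x$. This set is compact and does not meet the cut locus. Off the cut locus ${\rm dist}^2$ is smooth, and its mixed derivative $-2(D\exp_x)^{-1}$ is invertible. Cover a neighborhood of $S$ by finitely many products of closed coordinate cubes which avoid the cut locus.

Let $Z\subset\cal M$ be a maximal $n^{-1/d}$-separated set. On each product, Theorem \ref{main} with $s=4$ approximates $2\,{\rm dist}^2$ from above within $n^{-2/d}$. Do this from $X$ to $Z$ and, with the factors exchanged, from $Z$ to $Y$. Combine these networks by Lemma \ref{ops}.

A path through $z$ weighs at least $2\,{\rm dist}^2(x,z)+2\,{\rm dist}^2(z,y)\geq{\rm dist}^2(x,y)$. Equality holds in the last inequality at a midpoint of $x$ and $y$, and near this midpoint the left side has uniformly bounded second derivatives in $z$. Some point of $Z$ lies within $n^{-1/d}$ of the midpoint, and it gives an error $O(n^{-2/d})$.
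\end{proof}

\section{Lower estimates}\label{seclow}
The error in Corollary \ref{smooth} cannot be removed, even for the quadratic cost.

\begin{proposition}\label{generic}
Let $x_1,\ldots,x_n,y_1,\ldots,y_n$ be independent random points with densities in $\R^d$. Almost surely, every network with cost exactly $|x_i-y_j|^2$ has at least $n^2$ arcs.
\end{proposition}
\begin{proof}
A nontrivial rational relation $\sum q_{ij}|x_i-y_j|^2=0$ is a nonzero polynomial equation, since $x_i\cdot y_j$ appears in it with coefficient $-2q_{ij}$. So the $n^2$ costs are almost surely linearly independent over $\mathbb Q$. All of them lie in the rational span of the weights of the arcs.
\end{proof}

Next we show that the exponent in Theorem \ref{main} is sharp. The proof is an entropy count in the manner of [\ref{KT}].

\begin{theorem}\label{lower}
Let $\eta>0$, and let $X=Y=Q\cap L^{-1}\Z^d$ be the grid of $n=L^d$ points, $L\geq2$. For every $\eps\in(0,1)$ there is a cost with $\|c-|x-y|^2\|_{C^s}\leq\eta$ such that every network with $|c^\cN-c|\leq\eps$ on $X\times Y$ satisfies
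$$ |\cN|\geq\frac{\min\left(n^2,\ n+\eps^{-2d/s}\right)}{C(d,s,\eta)\log n} \ . $$
\end{theorem}
\begin{proof}
Each source needs an arc, so $|\cN|\geq n$. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^{2d})$ with $\psi(0)=1$, and let $C_1:=5\|\psi\|_{C^s}/\eta$. We may assume $L^{-s}\leq C_1\eps\leq1$. Indeed, for larger $\eps$ the bound $n$ suffices, and for smaller $\eps$ we use the cost found for $\eps=L^{-s}/C_1$.

Let $\ell$ be the least multiple of $1/L$ with $\ell^s\geq C_1\eps$. Then $X\times Y$ contains $J\geq\ell^{-2d}\geq\eps^{-2d/s}/C$ points $w$ of the lattice $\ell\Z^{2d}$. For each subset of these points, add to $|x-y|^2$ the bumps $5\eps\psi((\cdot-w)/\ell)$ with $w$ in the subset. The supports are disjoint, so we obtain $2^J$ costs within $\eta$ of $|x-y|^2$ in $C^s$. Any two of them differ by $5\eps$ somewhere on $X\times Y$.

Suppose each of these costs has an $\eps$-accurate network of size at most $S$, where $n\leq S\leq n^2$. We describe the cost of such a network within $\eps$ by $O(S\log n)$ bits. Delete the vertices which cannot be reached from a source. Let $\varphi(v)$ be the least weight of a path from a source to $v$. Add $\varphi(u)-\varphi(v)$ to the weight of each arc $(u,v)$. The weights become nonnegative, and the cost becomes $c^\cN(x,y)-\varphi(y)\leq C$. So arcs of weight larger than $C$ can be deleted. Now round the weights to multiples of $\eps/(2S)$, and the $n$ bounded numbers $\varphi(y)$ to multiples of $\eps/2$. The graph and these numbers form the description.

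A description determines the original cost within $2\eps$ on $X\times Y$. So the $2^J$ costs have distinct descriptions, and $J\leq CS\log n$.
\end{proof}

\section{Description of the Algorithm}\label{secalg}
We count arithmetic operations, including integer parts, and evaluations of $c$ and its derivatives. We use [\ref{vdB}, Theorem 1.1]: on a graph with $m$ arcs, with integer demands and capacities bounded by $U$ and integer costs bounded by $V$ in absolute value, an exact minimum cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log V$.

Let $c$ be as in Corollary \ref{smooth} or \ref{power}, and let $X,Y$ be $(n,n^{o(1)})$-spread. Let the masses of $\mu,\nu$ be multiples of $1/U$, where $U\leq n^K$.
\begin{enumerate}
\item Sort the points into classes and tabulate the factors of all terms, as in section \ref{secmain}.
\item Tabulate the functions (\ref{table}), summing over one letter $u_i$ at a time. Each table takes $O(|A||\Gamma|^k)$ operations. Then write down the arcs. These two steps take $n^{1+o(1)}$ operations and do not depend on $\mu,\nu$.
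\item Round the weights to multiples of $n^{-K}/|\cN|$ and compute a minimum cost flow with supply $\mu$ and demand $\nu$.
\item Decompose the flow into paths. Removing a path empties an arc, so the work is of the order of the size times the depth.
\end{enumerate}
By Proposition \ref{flow}, the endpoints of the paths form a coupling whose cost is within $O(n^{-K})$ of $c(\mu,\nu)$. The total number of operations is $n^{1+o(1)}$.

\begin{remark}
The flow constraints are linear in $\mu,\nu$. So the network can replace the $n^2$ transport variables in any minimization in which the masses are unknowns, such as a barycenter problem with prescribed support. Also, for any price function $u$, one pass through the network evaluates $y\mapsto\min_x\,[u(x)+c(x,y)]$ within $n^{-K}$, by a fixed sequence of $n^{1+o(1)}$ additions and minima.
\end{remark}

\begin{remark}
The constants grow very fast as $\delta\to0$. The construction determines the asymptotic size of the problem, and is not proposed as a practical solver.
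\end{remark}

\section{Comparison with other sparse formulations}\label{seccomp}
A single layer of centers, as in [\ref{Wo}], also underlies factored couplings and low rank transport [\ref{Fo}, \ref{SC}]. Well-separated pair decompositions [\ref{CK}] give networks for powers of the distance on arbitrary point sets, of size about $n\eps^{-d}$ for relative error $\eps$. In these constructions the size is $n$ times a fixed power of $1/\eps$. In Theorem \ref{main} the two contributions are added, and the power tends to zero with the smoothness.

The closest earlier networks are exact and live on Cartesian grids. Ling and Okada [\ref{LO}] use $O(n)$ arcs for the $\ell^1$ distance. Auricchio, Bassetti, Gualandi and Veneroni [\ref{ABGV}] use $dn^{1+1/d}$ arcs for costs which are sums over the coordinates, by moving one coordinate at a time. To benefit from a grid, scattered data must first be rounded onto it, as in [\ref{JP}], and the mesh then limits the accuracy. To our knowledge, no network of subquadratic size and arbitrary polynomial precision was known for the quadratic cost on random points.

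Multiscale methods [\ref{Me}, \ref{Sch}] also work with few pairs. They select them according to the measures and change them during the solution. Our network depends only on $c$, $X$, $Y$ and the accuracy.

Several ingredients come from other fields. The corrections (\ref{tw}) play the role of the twiddle factors of the fast Fourier transform [\ref{CT}]. Theorem \ref{main} is a $(\min,+)$ counterpart of the butterfly algorithm for Fourier integral operators [\ref{CDY}]. That algorithm interpolates with signed linear combinations, which have no direct $(\min,+)$ analogue. Lemma \ref{code} is a form of the local decoding of Reed--Muller codes (see [\ref{Ye}]), and its nested use on occupied registers follows [\ref{CM}]. What allows such a computation to run inside a cheapest path is the convexity estimate (\ref{gain}), for which the nondegenerate cost itself supplies the penalty.

\medskip\noindent{\bf Open problem:} What is the optimal size for strongly clustered point sets, and for degenerate costs, such as Monge's $|x-y|$, on scattered points?

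\begin{center}{\bf References}\end{center}
\begin{enumerate}
\item\label{ABGV} Auricchio, G., Bassetti, F., Gualandi, S. and Veneroni, M.: {\it Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs}, NeurIPS 2018, arXiv:1805.07416
\item\label{BC} Ben-Or, M. and Cleve, R.: {\it Computing algebraic formulas using a constant number of registers}, SIAM J. Comput. 21 (1992), 54--58
\item\label{vdB} van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S. and Sidford, A.: {\it A deterministic almost-linear time algorithm for minimum-cost flow}, FOCS 2023, arXiv:2309.16629
\item\label{BCK} Buhrman, H., Cleve, R., Kouck\'y, M., Loff, B. and Speelman, F.: {\it Computing with a full memory: catalytic space}, STOC 2014
\item\label{CK} Callahan, P.B. and Kosaraju, S.R.: {\it A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields}, J. ACM 42 (1995), 67--90
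\item\label{CDY} Cand\`es, E., Demanet, L. and Ying, L.: {\it A fast butterfly algorithm for the computation of Fourier integral operators}, Multiscale Model. Simul. 7 (2009), 1727--1750
\item\label{CKL} Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M. and Sachdeva, S.: {\it Maximum flow and minimum-cost flow in almost-linear time}, FOCS 2022
\item\label{CM} Cook, J. and Mertz, I.: {\it Tree evaluation is in space $O(\log n\cdot\log\log n)$}, STOC 2024
\item\label{CT} Cooley, J.W. and Tukey, J.W.: {\it An algorithm for the machine calculation of complex Fourier series}, Math. Comp. 19 (1965), 297--301
\item\label{Fo} Forrow, A., H\"utter, J.-C., Nitzan, M., Rigollet, P., Schiebinger, G. and Weed, J.: {\it Statistical optimal transport via factored couplings}, AISTATS 2019
\item\label{JP} Jacobs, P.M. and Phillips, J.M.: {\it Optimizing computational-statistical runtime for Wasserstein distance estimation}, arXiv:2605.20122
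\item\label{Ka} Kantorovich, L.: {\it On the translocation of masses}, Dokl. Akad. Nauk SSSR 37 (1942), 199--201
\item\label{KT} Kolmogorov, A.N. and Tikhomirov, V.M.: {\it $\eps$-entropy and $\eps$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959), no. 2, 3--86
\item\label{LO} Ling, H. and Okada, K.: {\it An efficient Earth Mover's Distance algorithm for robust histogram comparison}, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007), 840--853
\item\label{Me} M\'erigot, Q.: {\it A multiscale approach to optimal transport}, Computer Graphics Forum 30 (2011), no. 5
\item\label{Mo} Monge, G.: {\it M\'emoire sur la th\'eorie des d\'eblais et des remblais}, Histoire de l'Acad\'emie Royale des Sciences de Paris (1781), 666--704
\item\label{SC} Scetbon, M. and Cuturi, M.: {\it Low-rank optimal transport: approximation, statistics and debiasing}, NeurIPS 2022, arXiv:2205.12365
\item\label{Sch} Schmitzer, B.: {\it A sparse multiscale algorithm for dense optimal transport}, J. Math. Imaging Vision 56 (2016), 238--259
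\item\label{Wo} Wolansky, G.: {\it Semi-discrete approximation of optimal mass transport}, arXiv:1502.04309
\item\label{Ye} Yekhanin, S.: {\it Locally decodable codes}, Found. Trends Theor. Comput. Sci. 6 (2012), 139--255
\end{enumerate}
\end{document}
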